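\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Wassmap by Coupling: Short Proofs of Exact Recovery\\ for Image Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the main results of Hamm, Henscheid, and Kang on Wasserstein Isometric Mapping (Wassmap). These results say that the algorithm recovers the parameters of translation and dilation manifolds, and that distance formulas transfer from absolutely continuous generators to arbitrary ones. We obtain each distance formula from one application of Jensen's or Minkowski's inequality, and the transfer theorem from one coupling. The proofs use no duality, no characterization of optimal maps, and no weak convergence. They treat discrete and continuous generators together, include the endpoint $p=1$ for translations and isotropic dilations, and give a rate in the transfer theorem.
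\end{abstract}

\section{Introduction}

A collection of images often depends on only a few parameters, such as the position and size of an object. Manifold learning seeks to read these parameters off from the images. The Wassmap algorithm of Hamm, Henscheid, and Kang \cite{HHK}, a relative of Isomap \cite{TSL}, regards each image as a probability measure and applies multidimensional scaling (MDS) to the pairwise Wasserstein distances. For translates of a fixed measure it returns the parameters exactly, up to a rigid transformation. For dilates it does so after a rescaling of the axes. The purpose of this note is to derive these guarantees directly from the definition of the distance.

\subsection{Challenges in proving exact recovery}

Any coupling of two measures bounds their Wasserstein distance from above, so the work in an exact computation lies in the lower bound. In \cite{HHK} this bound comes from explicit potentials, together with duality and the theorems of Brenier \cite{Brenier} and Gangbo and McCann \cite{GM}. The generating measure is assumed to have a density. Digital images are discrete, so a further theorem is proved to transfer the formulas to arbitrary measures. Its proof, the longest in that paper, establishes weak convergence and convergence of moments for two different Gaussian regularizations.

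\subsection{Image manifolds as families of random vectors}

Let $X$ be a random vector whose law is the generator $\mu_0$. An image manifold is then the family of laws of $T_\theta(X)$, for given maps $T_\theta$. For translations and dilations, the parameter can be seen in the mean of $T_\theta(X)$, in its norm, or in the norms of its coordinates. These quantities do not depend on the coupling. They therefore give a lower bound for the cost of every coupling, and the pair $(T_\theta(X),T_{\theta'}(X))$ attains it. In the same language, Gaussian regularization replaces $X$ by $X+\sigma Z$, which moves $T_\theta(X)$ by at most $\operatorname{Lip}(T_\theta)\,\sigma|Z|$.

\subsection{Main results}

We prove all three of the main results listed in \cite[Section 1.3]{HHK}. Informally, they are as follows.
\begin{itemize}
\item Wassmap recovers any parametrization that is an isometry up to a constant (Corollary~\ref{COR:Isometric}).
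\item For every generator, Wassmap recovers translations and scaled isotropic dilations when $1\le p<\infty$, and scaled anisotropic dilations when $p=2$ (Theorems~\ref{THM:Translation} and~\ref{THM:Dilation}). This contains Theorems 3.4 and 3.6 and Corollaries 3.11 and 4.3 of \cite{HHK}, after a correction to the constant in Corollary 3.11 (Remark~\ref{REM:Constant}).
\item For Lipschitz maps $T_\theta$, a distance formula that holds for absolutely continuous generators, and is continuous under Gaussian smoothing, holds for all generators (Theorem~\ref{THM:Transfer}). This is \cite[Theorem 4.1]{HHK} without its smooth submanifold hypothesis.
\end{itemize}
In particular, recovery for discrete images no longer depends on the transfer theorem.

Section~\ref{SEC:Basics} fixes notation. Section~\ref{SEC:Functional} proves the recovery results, and Section~\ref{SEC:Discrete} proves the transfer theorem and shows that the restriction to $p=2$ above is necessary.

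\subsection{Prior art}

Negrini and Nurbekyan \cite[Sections 4.1--4.2]{NN} rederive the translation and dilation formulas for a class of compactly supported densities. They observe that the relevant maps are gradients of convex functions and appeal to Brenier's theorem. The $W_2$ formula for positive semidefinite affine maps is also known without a density; see, for instance, \cite[Lemma 2.1]{CFS}. We make no claim of novelty for the formulas themselves.

Hamm and Korzeniowski \cite[Section 2]{HK} approach the case $p=2$ through means and covariances, using the bound of Dowson and Landau \cite{DL} and Gelbrich \cite{Gelbrich}. For dilations they assume uncorrelated coordinates, and they point to a matrix square root as the obstacle to removing that assumption. Our argument also uses moments, but takes one coordinate at a time, so correlations never enter.

The closest precedent for our dilation proof is that of Alfonsi and Jourdain \cite[Proposition 1.1 and Lemma 2.1]{AJ} for measures with a common copula; see also \cite{CRT}. They split the cost into coordinates and then use the optimality of the quantile coupling on the line. We use the same splitting, and replace the one-dimensional optimality theorem by Minkowski's inequality.

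The individual estimates below are classical. Bounding $W_p$ from below by a difference of means or of $L_p$ norms is folklore, and the MDS argument goes back to Young and Householder \cite{YH}. The coupling of $X$ with $X+\sigma Z$ is the usual way to show that smooth measures are dense \cite[Section 2.1]{PZ}, and the stability of Lipschitz pushforwards is well known \cite[Theorem 3.2]{EPS}. Our contribution is to show that these elementary facts suffice for all the main results of \cite{HHK}. The gain lies chiefly in the dilation theorem and in the transfer theorem, for which we know of no published proof other than the original.

\section{Basics of Couplings and Wasserstein Distances}\label{SEC:Basics}

Throughout, $1\le p<\infty$, $|\cdot|$ is the Euclidean norm, and $\WW_p(\R^m)$ is the set of Borel probability measures $\mu$ on $\R^m$ with $M_p(\mu):=\int|x|^p\,d\mu<\infty$. For a random vector or scalar $U$, put $\|U\|_p:=(\E|U|^p)^{1/p}$. We write $U\sim\mu$ if $U$ has law $\mu$, and then $T_\sharp\mu$ denotes the law of $T(U)$. A \emph{coupling} of $\mu$ and $\nu$ is a pair $U\sim\mu$, $V\sim\nu$ on a common probability space, and
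\begin{equation}\label{EQN:Wp}
W_p(\mu,\nu):=\inf\big\{\|U-V\|_p:\ (U,V)\text{ is a coupling of }\mu\text{ and }\nu\big\}.
\end{equation}
We also write $W_p(U,V)$ for the distance between the laws of $U$ and $V$. Thus $W_p(U,V)\le\|U-V\|_p$.

Section~\ref{SEC:Functional} uses only this definition. Section~\ref{SEC:Discrete} also uses the triangle inequality $W_p(\mu,\nu)\le W_p(\mu,\rho)+W_p(\rho,\nu)$, whose standard proof \cite[Chapter 7]{Villani} we recall. Take a coupling of $\mu$ and $\rho$ and a coupling of $\rho$ and $\nu$. Draw $Y\sim\rho$, and then draw $U$ and $V$ from the conditional laws given $Y$ under these two couplings. Then $W_p(\mu,\nu)\le\|U-V\|_p\le\|U-Y\|_p+\|Y-V\|_p$, and we take the infimum over both couplings.

\section{Functional Wassmap: Algorithm and Recovery}\label{SEC:Functional}

The input to Wassmap consists of $\mu_1,\dots,\mu_N\in\WW_p(\R^m)$ and an embedding dimension $d$. As in the theorems of \cite{HHK}, the optional shortest-path step is omitted. Let $\one$ denote a vector of ones, and let $H=I-\frac1N\one\one^T\in\R^{N\times N}$.
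\begin{enumerate}
\item Form the matrices $D_{ij}=W_p(\mu_i,\mu_j)^2$ and $B=-\frac12HDH$.
\item Let $V_d\Lambda_dV_d^T$ be the eigendecomposition of $B$ truncated to its $d$ largest eigenvalues, padded with zeros if $d>N$.
\item Return the rows $z_1,\dots,z_N\in\R^d$ of $V_d\Lambda_d^{1/2}$.
\end{enumerate}
We say that Wassmap \emph{recovers} $\{y_i\}\subset\R^d$ if there are an orthogonal matrix $Q$ and a vector $b$ with $z_i=Qy_i+b$ for all $i$.

\subsection{Multidimensional scaling}

We include the proof of the one classical fact about MDS that is needed.

\begin{theorem}[\cite{YH}]\label{THM:MDS}
If $y_1,\dots,y_N\in\R^d$ satisfy $W_p(\mu_i,\mu_j)=|y_i-y_j|$ for all $i,j$, then $B$ is positive semidefinite, and Wassmap with embedding dimension $d$ recovers $\{y_i\}$.
\end{theorem}

\begin{proof}
Translate the points so that $\sum_iy_i=0$. Let $Y$ be the matrix with rows $y_i$, and let $a_i=|y_i|^2$. Then $D=a\one^T+\one a^T-2YY^T$. Since $H\one=0$ and $HY=Y$, we get $B=YY^T$. This matrix is positive semidefinite of rank at most $d$, so truncation does not change it, and $\langle z_i,z_j\rangle=\langle y_i,y_j\rangle$ for all $i,j$. Hence $y_i\mapsto z_i$ defines a linear isometry between the two spans, which extends to an orthogonal map of $\R^d$.
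\end{proof}

Taking $y_i=c\theta_i$ gives \cite[Corollary 3.3]{HHK}.

\begin{corollary}\label{COR:Isometric}
Let $\Theta\subset\R^d$ and $c>0$, and suppose that $W_p(\mu_\theta,\mu_{\theta'})=c|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$. From any sample $\{\mu_{\theta_i}\}_{i=1}^N$, Wassmap with embedding dimension $d$ recovers $\{c\theta_i\}$.
\end{corollary}

\subsection{Comparison to other proofs}

The table lists what each argument uses beyond the definition \eqref{EQN:Wp}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.19\textwidth}p{0.46\textwidth}p{0.24\textwidth}}
\hline
Result & Earlier proofs & This note\\
\hline
Translations, isotropic dilations & A $c$-concave potential and the Gangbo--McCann theorem \cite{HHK} & Jensen's or Minkowski's inequality (folklore)\\
Anisotropic dilations & Duality with explicit potentials \cite{HHK}, or Brenier's theorem \cite{NN}, or optimality of quantile couplings \cite{AJ} & Minkowski's inequality\\
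Transfer theorem & The triangle inequality, convergence of $W_p$ under convolution, the characterization of $W_p$ convergence, two weak limits, and two moment limits with a separate step for noninteger $p$ \cite{HHK} & The triangle inequality\\
\hline
\end{tabular}
\end{center}

\subsection{Translation manifolds}

Fix any $\mu_0\in\WW_p(\R^m)$ and let $X\sim\mu_0$. In this subsection, $\mu_\theta=\mu_0(\cdot-\theta)$ is the law of $X+\theta$.

\begin{theorem}\label{THM:Translation}
Let $1\le p<\infty$ and $\theta_1,\dots,\theta_N\in\R^m$. From $\{\mu_{\theta_i}\}$, Wassmap with embedding dimension $m$ recovers $\{\theta_i\}$.
\end{theorem}

We compute the distances by comparing means.

\begin{lemma}\label{LEM:Translation}
For all $\theta,\theta'\in\R^m$, we have $W_p(\mu_\theta,\mu_{\theta'})=|\theta-\theta'|$.
\end{lemma}

\begin{proof}
For every coupling $(U,V)$ of $\mu_\theta$ and $\mu_{\theta'}$, Jensen's inequality gives
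\[
\|U-V\|_p\ge|\E U-\E V|=|\theta-\theta'|,
\]
with equality for $U=X+\theta$ and $V=X+\theta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Translation}]
By Lemma~\ref{LEM:Translation}, Theorem~\ref{THM:MDS} applies with $y_i=\theta_i$.
\end{proof}

\subsection{Dilation manifolds}

Again let $\mu_0\in\WW_p(\R^m)$ be arbitrary and $X\sim\mu_0$. For $\theta=(\vartheta_1,\dots,\vartheta_m)\in(0,\infty)^m$, now let $\mu_\theta$ be the law of $(\vartheta_1X_1,\dots,\vartheta_mX_m)$. If $\mu_0$ has a density $h$, then $\mu_\theta$ has density $\det(D_\theta)h(D_\theta\,\cdot)$ with $D_\theta=\diag(\theta)^{-1}$, so this agrees with the definition in \cite{HHK}. When $p=2$, put
\[
S:=\diag\big(\|X_1\|_2,\dots,\|X_m\|_2\big).
\]
The diagonal entries are the square roots of the second moments of the marginals of $\mu_0$.

\begin{theorem}\label{THM:Dilation}
Let $\theta_1,\dots,\theta_N\in(0,\infty)^m$, and apply Wassmap with embedding dimension $m$ to $\{\mu_{\theta_i}\}$.
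\begin{enumerate}
\item[(i)] If $p=2$, it recovers $\{S\theta_i\}$.
\item[(ii)] If $1\le p<\infty$ and every $\theta_i$ is a multiple of $\one$, it recovers $\{m^{-1/2}M_p(\mu_0)^{1/p}\,\theta_i\}$.
\end{enumerate}
\end{theorem}

This time we compare norms.

\begin{lemma}\label{LEM:Dilation}
Let $\theta,\theta'\in(0,\infty)^m$.
\begin{enumerate}
\item[(i)] If $p=2$, then $W_2(\mu_\theta,\mu_{\theta'})=|S\theta-S\theta'|$.
\item[(ii)] If $\theta=c\one$ and $\theta'=c'\one$, then $W_p(\mu_\theta,\mu_{\theta'})=|c-c'|\,M_p(\mu_0)^{1/p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(U,V)$ be any coupling of $\mu_\theta$ and $\mu_{\theta'}$. In case (i), Minkowski's inequality in each coordinate gives
\[
\|U-V\|_2^2=\sum_{k=1}^m\|U_k-V_k\|_2^2
\ge\sum_{k=1}^m\big(\|U_k\|_2-\|V_k\|_2\big)^2
=\sum_{k=1}^m(\vartheta_k-\vartheta_k')^2\|X_k\|_2^2.
\]
In case (ii), the same inequality for the whole vector gives
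\[
\|U-V\|_p\ge\big|\|U\|_p-\|V\|_p\big|=|c-c'|\,\|X\|_p.
\]
In both cases equality holds for $U=\diag(\theta)X$ and $V=\diag(\theta')X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Dilation}]
Lemma~\ref{LEM:Dilation} shows that the stated points satisfy the hypothesis of Theorem~\ref{THM:MDS}. For (ii), note that $|c\one-c'\one|=\sqrt m\,|c-c'|$.
\end{proof}

\begin{remark}\label{REM:Constant}
In \cite[Corollary 3.11]{HHK} the factor in (ii) is given as $(M_p(\mu_0)/m)^{1/p}$. The proof there reaches the formula of Lemma~\ref{LEM:Dilation}(ii), but its last step replaces $|c-c'|^p$ by $|\theta-\theta'|^p/m$, where the denominator should be $m^{p/2}$. The two factors agree when $p=2$ or $m=1$.
\end{remark}

\section{Discrete Wassmap: Recovery and Transfer}\label{SEC:Discrete}

Discrete Wassmap turns an image with nonnegative intensities $w_n$ at locations $x_n$ into the measure $\sum_nw_n\delta_{x_n}/\sum_nw_n$, and then runs the algorithm of Section~\ref{SEC:Functional}. No density was used in that section. Recovery for translates and dilates of a discrete measure \cite[Corollary 4.3]{HHK} is therefore already a special case of Theorems~\ref{THM:Translation} and~\ref{THM:Dilation}. It remains to prove the transfer theorem, which concerns general Lipschitz maps.

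\subsection{Transferring distance formulas to arbitrary generators}

Let $Z$ be a standard Gaussian vector in $\R^m$. For $\sigma>0$, let $g_\sigma$ be the density of $\sigma Z$.

\begin{theorem}\label{THM:Transfer}
Let $1\le p<\infty$, and let $T_\theta:\R^m\to\R^m$ be Lipschitz for each $\theta$ in a set $\Theta$. Suppose that $f:\Theta\times\Theta\times\WW_p(\R^m)\to\R$ satisfies
\begin{equation}\label{EQN:Formula}
W_p(T_{\theta\sharp}\mu,T_{\theta'\sharp}\mu)=f(\theta,\theta',\mu)
\end{equation}
for all $\theta,\theta'\in\Theta$ and all absolutely continuous $\mu\in\WW_p(\R^m)$. Then, for any $\nu\in\WW_p(\R^m)$ and $\theta,\theta'\in\Theta$, the identity \eqref{EQN:Formula} holds with $\mu=\nu$ if and only if
\begin{equation}\label{EQN:Continuity}
\lim_{\sigma\to0}f(\theta,\theta',\nu*g_\sigma)=f(\theta,\theta',\nu).
\end{equation}
\end{theorem}

The ``if'' direction is \cite[Theorem 4.1]{HHK}. The continuity hypothesis is written there with the symbol for the absolutely continuous generator, but the proof applies it at $\nu$, as in \eqref{EQN:Continuity}. It has to be read this way, since otherwise nothing would constrain $f$ at singular measures. The theorem rests on the following estimate, which sharpens \cite[Lemma 4.2]{HHK} by giving a rate.

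\begin{lemma}\label{LEM:Smoothing}
Let $\nu\in\WW_p(\R^m)$, and let $T,T':\R^m\to\R^m$ have Lipschitz constants $L$ and $L'$. For all $\sigma>0$,
\[
\big|W_p\big(T_\sharp(\nu*g_\sigma),T'_\sharp(\nu*g_\sigma)\big)-W_p(T_\sharp\nu,T'_\sharp\nu)\big|\le(L+L')\,\sigma\|Z\|_p.
\]
\end{lemma}

\begin{proof}
Take $X\sim\nu$ independent of $Z$, so that $Y:=X+\sigma Z\sim\nu*g_\sigma$. Both $X$ and $Y$ have finite $p$-th moments, and hence so do their Lipschitz images. By the triangle inequality and \eqref{EQN:Wp},
\begin{equation}\label{EQN:Chain}
\begin{aligned}
\big|W_p(T(Y),T'(Y))-W_p(T(X),T'(X))\big|
&\le W_p(T(Y),T(X))+W_p(T'(Y),T'(X))\\
&\le\|T(Y)-T(X)\|_p+\|T'(Y)-T'(X)\|_p.
\end{aligned}
\end{equation}
The last sum is at most $(L+L')\|Y-X\|_p=(L+L')\,\sigma\|Z\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Transfer}]
The measure $\nu*g_\sigma\in\WW_p(\R^m)$ is absolutely continuous. By \eqref{EQN:Formula} and Lemma~\ref{LEM:Smoothing}, the limit in \eqref{EQN:Continuity} exists and equals $W_p(T_{\theta\sharp}\nu,T_{\theta'\sharp}\nu)$.
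\end{proof}

This completes the proof of the main results.

\subsection{Sharpness of the hypotheses}

We end with two observations on the assumptions made above.

\begin{remark}
Theorem~\ref{THM:Transfer} remains true if each map $T=T_\theta$ is only continuous with $|T(x)|\le C_\theta(1+|x|)$. Indeed, $|T(X+\sigma Z)-T(X)|$ then tends to $0$ pointwise, and it is at most $C_\theta(2+2|X|+|Z|)$ for $\sigma\le1$. The right side of \eqref{EQN:Chain} thus tends to $0$ by dominated convergence. Continuity cannot simply be dropped. On $\R$, let $T$ be the indicator function of $\{x\ne0\}$ and let $T'=0$. Then $W_p(T_\sharp\mu,T'_\sharp\mu)$ equals $1$ for every absolutely continuous $\mu$, but equals $0$ for $\mu=\delta_0$.
\end{remark}

It is suggested in \cite[Remark 3.8]{HHK} that the anisotropic dilation formula may not extend to $p\ne2$, and the coordinatewise coupling is known to lose its optimality there in general \cite[Proposition 1.1]{AJ}. In fact, there may be no Euclidean configuration to recover.

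\begin{proposition}
For each $p\in[1,\infty)\setminus\{2\}$, there is an absolutely continuous measure in $\WW_p(\R^2)$ with five dilates that do not embed isometrically in any Euclidean space.
\end{proposition}

\begin{proof}
Start with $\mu_0=\frac12(\delta_{e_1}+\delta_{e_2})$ and $\theta,\theta'\in[1,2]^2$. Every coupling of $\mu_\theta$ and $\mu_{\theta'}$ is a mixture of two matchings. The matching along the axes moves each atom by at most $1$, and the other moves each atom by at least $\sqrt2$. Hence
\[
W_p(\mu_\theta,\mu_{\theta'})^p=\tfrac12\big(|\vartheta_1-\vartheta_1'|^p+|\vartheta_2-\vartheta_2'|^p\big).
\]
Take as parameters the four corners and the center of $[1,2]^2$. In this metric the sides have length $2^{-1/p}$, the diagonals have length $1$, and the center is at distance $\frac12$ from each corner. In a Euclidean realization the center would bisect both diagonals. The parallelogram law would then give $4\cdot2^{-2/p}=2$, which forces $p=2$.

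The matrix $B$ of these five measures therefore has a negative eigenvalue. Otherwise it would be a Gram matrix, and the identity $D_{ij}=B_{ii}+B_{jj}-2B_{ij}$ would provide a Euclidean realization. By Lemma~\ref{LEM:Smoothing}, a negative eigenvalue persists when $\mu_0$ is replaced by $\mu_0*g_\sigma$ with $\sigma$ small. By Theorem~\ref{THM:MDS}, the five dilates of that measure have no Euclidean realization either.
\end{proof}

\section{Conclusion and Outlook}

The recovery guarantees for Wassmap follow from comparing means and norms, and the transfer theorem follows from coupling $X$ with $X+\sigma Z$. The proofs also identify the embedding. Up to a rigid transformation, Wassmap sends a translate to its mean and, for $p=2$, sends a dilate to the vector of $L_2$ norms of its coordinates. On these manifolds it can therefore be computed without solving any transport problem. It would be interesting to know which other image manifolds have their Wasserstein distances realized by finitely many such statistics.

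\end{document}
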